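# Line-Search Kernel Herding and Frank–Wolfe Bayesian Quadrature: Lower Bounds, Exact Rates, and Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the convergence rate of kernel herding with line search in infinite-dimensional reproducing kernel Hilbert spaces. The method converges exponentially in finite dimension, but only the Monte Carlo upper bound $O(n^{-1/2})$ has been available beyond that case. We show that this bound cannot be improved by any power of $n$ for any nondegenerate kernel and atomless target, and that for Matérn kernels only its constant can be improved. Our main result concerns the nodes themselves. For Sobolev kernels of order $d/2<s<d/2+1$ on a closed $d$-dimensional manifold, line search leaves an empty ball of radius of order $n^{-1/(2s+d)}$. The error is therefore $\Theta(n^{-1/2})$ at every $n$, even after the weights are replaced by optimal ones. For these kernels, Frank–Wolfe Bayesian quadrature with line search is polynomially worse than Bayesian quadrature with independent random nodes. The results are applied to periodic Sobolev spaces and to the energy distance.

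## 1. Introduction

Many tasks in machine learning require replacing a probability distribution by a small set of weighted points. The quality of such a summary is commonly measured by the maximum mean discrepancy (MMD), the worst integration error over the unit ball of a reproducing kernel Hilbert space (RKHS). Independent sampling gives an MMD of order $n^{-1/2}$ with $n$ points. Kernel herding [1, 2] aims to do better by placing each new point where the current summary is most deficient.

Herding is the Frank–Wolfe (FW) algorithm with step size $1/(t+1)$ [3]. This observation leads to two refinements. The first, FWLS, chooses the step by line search [3]. The second, FWLSBQ, keeps the nodes of FWLS and gives them the optimal weights of Bayesian quadrature [4]. Both converge exponentially when the RKHS is finite-dimensional and the target has full support on a compact domain.

The interior-point condition behind this guarantee fails for every continuous kernel of infinite rank on a compact domain [3]. What remains is the $O(n^{-1/2})$ bound shared by all standard step rules. In the experiments of [3], line search was slower than plain herding, while reweighting helped considerably. The authors pointed out that the available theory could not distinguish the two step rules.

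### 1.1. Contribution

This work answers the following question:

*Can herding with line search improve on the Monte Carlo rate in an infinite-dimensional RKHS, either with its own weights or after optimal reweighting?*

With its own weights, it cannot do so by any power of $n$. Theorem 1 shows that **i)** this holds for every nondegenerate kernel and atomless target, **ii)** for Matérn kernels of any smoothness the gain is at most an explicit constant, and **iii)** for the Gaussian kernel it is at most a factor of order $\log n$.

Theorem 2 settles the reweighted question for Sobolev kernels of order $d/2<s<d/2+1$. This class contains the first-order periodic kernel used in [3], the periodized Laplace kernel, and the energy distance on spheres. For every initial point, every way of breaking ties and every $n$, the MMD of the best weighting of the first $n$ nodes is of order $n^{-1/2}$. In comparison, for the uniform target, independent nodes with optimal weights achieve $n^{-s/d}$ up to logarithms [5].

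Both theorems also cover damped and over-relaxed line searches.

### 1.2. Related Work

**Kernel herding.** Reference [2] proves an $O(1/n)$ rate under an interior-point condition, and [3] shows that the condition is confined to finite dimension. Reference [6] gives $O(n^{-1/2})$ bounds for several step rules. For the periodic kernel of Section 4.1, [7] proves that the step $1/(t+1)$, with a tie-breaking rule, gives MMD of order $1/n$ along powers of two. Related equal-weight sequences in one dimension are studied in [8, 9]. Reference [10] develops pairwise variants that produce sparser rules.

**Optimal weights.** Reference [4] introduces FW Bayesian quadrature and bounds its error by that of the underlying FW iterate. Sequential Bayesian quadrature [11] instead recomputes the weights before selecting each node, and optimal Sobolev rates for it are given in [12]. Our lower bound does not apply to that method.

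**Lower bounds for FW.** References [13, 14] show that line search is slow on a polytope when the solution lies on a proper face. Their argument plays the divergence of the sum of the steps against the convergence of the sum of their squares. Reference [15] gives a lower bound on the simplex, where every sparse approximation is poor.

**Error feedback and smoothing.** The unnormalized residual of herding accumulates past errors, like the memory of an error-feedback method [16]. Reference [17] analyzes an error-feedback recursion through a Gaussian-smoothed objective and then tunes the smoothing radius. We use the same pairing, with the heat semigroup as the smoothing. Our interpolation step follows Nash [18], and [9] uses a one-dimensional interpolation inequality to bound the gain of a greedy step. Maximum principles are a classical tool for separating energy-minimizing points [19]; see [20] for separation of greedy sequences.

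### 1.3. Novelty w.r.t. Existing Works

Theorem 1 adapts the argument of [13, 14], with an atom of the iterate playing the role of a vertex outside the optimal face. Unlike [15], it applies to instances that have much better $n$-point rules.

An argument about step sizes says nothing once the weights are discarded. Theorem 2 instead shows that line search selects poor nodes. To our knowledge, it is the first lower bound for FWLSBQ that exceeds the bound valid for all quadrature rules. Its main new ingredient is that, up to constants, the weight of the first node determines the entire error.

Section 2 gives the setting and assumptions. Section 3 states the two theorems and outlines their proofs. Section 4 treats two applications, and Section 5 concludes. Full proofs are in the Appendix.

## 2. Preliminaries and Background

Let $k$ be a positive semidefinite kernel on a Borel subset $X$ of a Polish space, with RKHS $\mathcal H$. Let $\mu$ be a probability measure on $X$. For a finite signed measure $\eta$, write
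$$\|\eta\|^2=\iint k\,d\eta\,d\eta=\sup_{\|F\|_{\mathcal H}\le1}\Big(\int F\,d\eta\Big)^2 .$$
Set $\sigma(x)=\|\delta_x-\mu\|$, and let $\sigma_-$ and $\sigma_+$ be its infimum and supremum. The mean squared MMD of $n$ independent samples is $\frac1n\int\sigma^2d\mu$.

We consider iterations
$$\pi_1=\delta_{x_1},\qquad \pi_{t+1}=(1-\rho_t)\pi_t+\rho_t\delta_{x_{t+1}}.$$
The residual, squared error, potential and gain are
$$r_t=\pi_t-\mu,\quad E_t=\|r_t\|^2,\quad U_t(x)=\int k(x,y)\,dr_t(y),\quad \gamma_t=\int U_t\,d\mu-U_t(x_{t+1}).$$
The step that minimizes $E_{t+1}$ is
$$\rho_t^*=\frac{E_t+\gamma_t}{D_t^2},\qquad D_t^2=\|\delta_{x_{t+1}}-\pi_t\|^2=E_t+2\gamma_t+\sigma(x_{t+1})^2. \tag{1}$$
The weight of the first node in $\pi_n$ is $a_n=\prod_{t<n}(1-\rho_t)$.

**Assumption 1** (Nondegeneracy). *The kernel is bounded, measurable and characteristic, meaning that distinct probability measures have positive MMD. The target has no atoms, and $\sigma_->0$.*

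The last condition follows from the others when $X$ is compact and $k$ is continuous.

**Assumption 2** (Better-than-Average Nodes). *For all $t$, $\gamma_t\ge0$.*

This holds when $x_{t+1}$ minimizes $U_t$, and it allows very inexact minimization. It implies $0<\rho_t^*<1$.

**Assumption 3** (Line Search). *There is $\theta\in(0,1]$ such that, for all $t$,*
$$\theta\rho_t^*\le\rho_t\le(2-\theta)\rho_t^*,\qquad 1-\rho_t\ge\theta(1-\rho_t^*).$$

Exact line search is the case $\theta=1$. The short-step rule $\rho_t=(E_t+\gamma_t)/(4\sigma_+^2)$ is also covered.

The remaining assumptions are needed only for Theorem 2. There, $X$ is either a closed connected Riemannian manifold of dimension $d$ or the cube $[0,1]^d$, with volume $dx$ normalized to one. Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of $-\Delta$, with Neumann conditions on the cube, and let $\psi_j$ be real orthonormal eigenfunctions.

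The heat semigroup $P_u=e^{u\Delta}$ is symmetric, preserves positivity and fixes constants. Its kernel satisfies
$$c\,u^{-d/2}e^{-C\operatorname{dist}(x,y)^2/u}\le G_u(x,y)\le C\,u^{-d/2}e^{-c\operatorname{dist}(x,y)^2/u},\qquad 0<u\le1. \tag{2}$$
See [21] for manifolds. The cube follows from the torus by reflection.

**Assumption 4** (Sobolev Kernel). *The space $X$ is as above and $k(x,y)=\sum_{j\ge0}\Lambda_j\psi_j(x)\psi_j(y)$, where all $\Lambda_j>0$ and*
$$\Lambda_j=\lambda_j^{-s}\big(1+O(\lambda_j^{-1/2})\big),\qquad \nu:=s-d/2\in(0,1).$$

Multiplying $k$ by a positive constant does not change the iterates. The assumption therefore includes the Matérn kernels $\Lambda_j\propto(\kappa+\lambda_j)^{-s}$ of smoothness $\nu\in(0,1)$.

**Assumption 5** (Regular Target). *The target has a density $f$ that is bounded above and away from zero, and $\|P_\tau f-f\|_\infty\le C\tau^\nu$ for all $\tau>0$.*

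The last inequality holds for constant $f$, for $f\in C^2$ on a closed manifold, and for Lipschitz $f$ when $\nu\le1/2$.

**Assumption 6** (Exact Minimization). *For all $t$, $x_{t+1}\in\arg\min_X U_t$.*

Assumptions 4–6 imply Assumptions 1 and 2. Indeed, $k$ is continuous by the dyadic estimate in Lemma 3, and it is characteristic because all $\Lambda_j$ are positive.

Throughout, $c$ and $C$ are positive constants that depend only on $X,k,\mu,\theta$ and may change from line to line. We write $u\asymp v$ for $cv\le u\le Cv$, and set
$$p=1+2s/d .$$

## 3. Analyzed Methods

### 3.1. FWLS

FWLS alternates between minimizing the potential and taking the best step toward the selected node.

> **Algorithm 1: FWLS**
> **Input:** kernel $k$, target $\mu$, initial node $x_1$, number of nodes $n$.
> **Output:** weighted point set $\pi_n$.
> 1. Set $\pi_1=\delta_{x_1}$.
> 2. For $t=1,\dots,n-1$:
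>    - choose $x_{t+1}\in\arg\min U_t$;
>    - set $\rho_t=\rho_t^*$;
>    - set $\pi_{t+1}=(1-\rho_t)\pi_t+\rho_t\delta_{x_{t+1}}$.

Our first result applies to this algorithm and to all its variants allowed by Assumptions 2 and 3.

**Theorem 1.** *Suppose Assumptions 1–3 hold. Then $E_n\le4\sigma_+^2/(\theta^2n)$, and the following lower bounds hold.*

*(i) We have $\sum_n\sqrt{E_n/n}=\infty$. In particular, $E_n$ is not $O\big(n^{-1}(\log n)^{-2-\epsilon}\big)$ for any $\epsilon>0$.*

*Suppose in addition that $X\subseteq\mathbb R^d$, that $\mu$ has a bounded Lebesgue density, and that $k(x,y)=\int e^{i\xi\cdot(x-y)}S(\xi)\,d\xi$.*

*(ii) If $S(\xi)\ge c(1+|\xi|^2)^{-s}$ for some $s>d/2$, as for Matérn kernels, then*
$$\sum_{t\le n}E_t\ge\frac{\theta}{2-\theta}\,\frac{\sigma_-^2}{p^2}\log n-C,\qquad\text{and hence}\qquad \limsup_n\,nE_n\ge\frac{\theta}{2-\theta}\,\frac{\sigma_-^2}{p^2}.$$

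*(iii) If $k$ is a Gaussian kernel, then $\limsup_n n(\log n)^2E_n>0$.*

*Sketch of proof.* A step of size $\rho_t$ lowers the squared error by at least a constant times $\rho_t^2$. Small errors therefore force small future steps. On the other hand, the first atom loses weight only through the factors $1-\rho_t$, and an atomless target cannot be approximated well while that atom is heavy. Section 6.2 quantifies this conflict. ∎

Away steps, which restore linear convergence on polytopes, do not remove the obstruction in (i). This is shown at the end of Section 6.2.

### 3.2. FWLSBQ

The obstruction in Theorem 1 is an overweighted atom, so one might expect reweighting to remove it.

> **Algorithm 2: FWLSBQ**
> **Input:** as in Algorithm 1.
> **Output:** quadrature rule $\sum_iv_i\delta_{x_i}$.
> 1. Obtain $x_1,\dots,x_n$ from FWLS.
> 2. Choose $v\in\mathbb R^n$ to minimize $\|\sum_iv_i\delta_{x_i}-\mu\|$.

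The weights may be negative and need not sum to one. Denote the resulting squared error and the covering radius of the nodes by
$$B_n=\min_{v\in\mathbb R^n}\Big\|\sum_{i\le n}v_i\delta_{x_i}-\mu\Big\|^2,\qquad h_n=\max_{z\in X}\min_{i\le n}\operatorname{dist}(z,x_i).$$

**Theorem 2.** *Suppose Assumptions 3–6 hold. Then, for every initial node and every $n\ge1$,*
$$\frac cn\le B_n\le E_n\le\frac Cn .$$
*Moreover,*
$$a_n\asymp n^{-d/(2s+d)},\qquad h_n\asymp n^{-1/(2s+d)}.$$

*Sketch of proof.* Smoothing cannot lower a function at its minimizer. Comparing the accumulated error with its smoothed version therefore bounds its high-frequency energy in terms of the sum $q_n$ of the squared weights. The gain $\gamma_n$ bounds the low-frequency energy. Together with the line-search condition, these bounds give $E_n\le Cq_n^{p/2}$ and then $q_n\le Ca_n^2$.

The error is thus too small for the other nodes to mask the cusp of the potential at $x_1$. A maximum principle keeps new nodes at distance at least $ca_n^{1/d}$ from $x_1$. A bump function in this gap vanishes at all nodes, which gives $B_n\ge ca_n^p$. Finally, the steps are so small that $a_n^p\ge c/n$. Section 6.3 has the details. ∎

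By Lemma 4, any point set that admits a rule with squared error $O(1/n)$ has covering radius $O(n^{-1/(2s+d)})$. Line search therefore leaves a gap as large as its own convergence guarantee permits.

## 4. Applications

We apply the theorems to two standard settings. All comparisons in this section are analytical.

### 4.1. Periodic Sobolev Space

Take the uniform target on the circle $\mathbb R/\mathbb Z$ and
$$k(x,y)=1+\tfrac12\big(z^2-z+\tfrac16\big),\qquad z=(x-y)\bmod 1 .$$
This is the first-order kernel of [3, 7] plus a constant. The constant affects neither the iterates nor the error of rules whose weights sum to one. Here $d=s=1$, $p=3$ and $\sigma^2\equiv1/12$.

By Theorem 2, the first weight and the largest gap between nodes are both of order $n^{-1/3}$. For nodes with gaps $g_i$, the trapezoidal weights give squared error $\frac1{12}\sum_ig_i^3$. For independent uniform nodes this has mean $1/(2(n+1)(n+2))$. Table 1 collects the resulting rates.

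| Nodes | Original weights | Optimal weights |
|---|---|---|
| Independent (root mean square) | $\Theta(n^{-1/2})$ | $O(n^{-1})$ |
| Herding with step $1/(t+1)$, $n=2^m$ [7] | $\Theta(n^{-1})$ | $O(n^{-1})$ |
| Herding with line search (Theorem 2) | $\Theta(n^{-1/2})$ | $\Theta(n^{-1/2})$ |

**Table 1.** MMD on the circle.

The disadvantage of line search observed in [3] is thus polynomial in $n$, and reweighting recovers only a constant factor.

### 4.2. Energy Distance and Laplace Kernel

On the sphere $\mathbb S^d$, consider the kernel $C-|x-y|^{2\nu}$ with $0<\nu<1$ and $C$ large. On harmonics of degree $\ell\ge1$, its eigenvalue is a positive multiple of $\Gamma(\ell-\nu)/\Gamma(\ell+d+\nu)$ [22]. The corresponding Laplace eigenvalue is $\ell(\ell+d-1)$, so Assumption 4 holds with $s=\nu+d/2$. The case $\nu=1/2$ is the energy distance.

On the flat torus, the periodization of the Laplace kernel $e^{-|x-y|}$ has eigenvalues proportional to $(1+\lambda_j)^{-(d+1)/2}$. It therefore also satisfies Assumption 4 with $\nu=1/2$.

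For both kernels, FWLSBQ has error $\Theta(n^{-1/2})$ and covering radius $\Theta(n^{-1/(2d+1)})$. On $\mathbb S^2$ it leaves an empty cap of radius of order $n^{-1/5}$. For the uniform target, optimally weighted independent nodes reach error $n^{-3/4}$ up to logarithms [5].

## 5. Conclusion

We showed that line search prevents kernel herding from improving on the Monte Carlo rate by any power of $n$. For Sobolev kernels with $0<\nu<1$, the rate is exactly $n^{-1/2}$ at every $n$, and no reweighting of the selected nodes improves its order.

The reweighted problem remains open for $\nu\ge1$ and for the Gaussian kernel, since our proof uses the cusp of the kernel on the diagonal. Theorem 2 also needs exact minimization and a kernel that commutes with the heat semigroup. Extending it to inexact search and to Euclidean kernels on general domains is left for future work.

## 6. Appendix. Proofs

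### 6.1. Lemmas

**Lemma 1.** *Suppose Assumptions 1–3 hold, and let $A=(2-\theta)/(\theta\sigma_-^2)$. Then*
$$E_{t+1}\le E_t-\theta\rho_t(E_t+\gamma_t), \tag{3}$$
$$\rho_t^2\le A(E_t-E_{t+1}), \tag{4}$$
$$1-\rho_t\ge\frac{\theta\sigma_-^2}{4\sigma_+^2},\qquad 0<E_n\le\frac{4\sigma_+^2}{\theta^2n}. \tag{5}$$

*Proof.* Convexity gives $\|r_t\|\le\sigma_+$, so (1) gives $\sigma_-^2\le D_t^2\le4\sigma_+^2$. Expanding the square,
$$E_t-E_{t+1}=\rho_t(2\rho_t^*-\rho_t)D_t^2 .$$
Since $2\rho_t^*-\rho_t\ge\theta\rho_t^*\ge\theta\rho_t/(2-\theta)$, we obtain (3) and (4). The first part of (5) follows from $1-\rho_t^*=(\gamma_t+\sigma(x_{t+1})^2)/D_t^2$.

We have $E_t>0$ because $\pi_t\ne\mu$. By (3) and $\rho_t\ge\theta\rho_t^*$, we have $E_t-E_{t+1}\ge\theta^2E_t^2/(4\sigma_+^2)$. Hence $1/E_t$ increases by at least $\theta^2/(4\sigma_+^2)$ at each step, starting from $1/E_1\ge1/\sigma_+^2$. ∎

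**Lemma 2.** *In the Euclidean setting of Theorem 1, suppose a probability measure $\pi$ has mass at least $a\in(0,1]$ at a point $x_1$. Then*
$$\|\pi-\mu\|^2\ge c\,a\inf_{|\xi|\le Ca^{-1/d}}S(\xi).$$

*Proof.* Fix a nonnegative Schwartz function $\chi(x)=\int g(\xi)e^{i\xi\cdot x}d\xi$ with $\chi(0)=1$ and $g$ supported in the unit ball. Let $r=\pi-\mu$ and $L=Ca^{-1/d}$. Since the density of $\mu$ is bounded, for $C$ large enough we have
$$\frac a2\le\int\chi(L(x-x_1))\,dr(x)\le L^{-d/2}\|g\|_2\Big(\int_{|\xi|\le L}|\hat r(\xi)|^2d\xi\Big)^{1/2}.$$
The last integral is therefore at least $ca^2L^d\ge ca$. The claim follows from $\|r\|^2=\int|\hat r|^2S$. ∎

From here on, spectral sums run over $j\ge1$, and $\hat\eta_j=\int\psi_j\,d\eta$. Assumption 4 gives $\Lambda_j\asymp\lambda_j^{-s}$.

**Lemma 3.** *Under Assumption 4, for all $y\in X$ and $\tau>0$, and each fixed $\zeta>d/2$,*
$$\sum_j\lambda_j^{-\zeta}\psi_j(y)^2\le C_\zeta, \tag{6}$$
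$$\sum_j\Lambda_j(1-e^{-\tau\lambda_j})\psi_j(y)^2\le C\tau^\nu, \tag{7}$$
$$\sum_j\Lambda_j^{-1}e^{-\tau\lambda_j}\psi_j(y)^2\le C\tau^{-(\nu+d)}. \tag{8}$$

*Proof.* For $L\ge1$, (2) gives
$$\sum_{0<\lambda_j\le L}\psi_j(y)^2\le e\,G_{1/L}(y,y)\le CL^{d/2}.$$
The bound $CL^{d/2}$ extends to all $L>0$ because $\lambda_1>0$.

Group the eigenvalues into the intervals $[2^m,2^{m+1})$. Up to constants, the three sums are bounded by
$$\sum_{2^{m+1}>\lambda_1}2^{m(d/2-\zeta)},\qquad \sum_{m\in\mathbb Z}2^{-m\nu}\min\{1,\tau2^m\},\qquad \sum_{m\in\mathbb Z}2^{m(\nu+d)}e^{-\tau2^m}.$$
Splitting the last two at $2^m=1/\tau$ gives the claims. The bound on the second uses $0<\nu<1$. ∎

The next lemma is the standard bump-function argument [23].

**Lemma 4.** *Under Assumptions 4 and 5, every set of $n$ nodes satisfies $B_n\ge c\,h_n^{2s+d}$.*

*Proof.* Write $h=h_n$. Some open ball of radius $h$ contains no node. It contains a coordinate ball of radius $ch$, which we take in the interior when $X$ is the cube. Rescaling a fixed bump gives a smooth $F\ge0$ supported in this smaller ball with
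$$\int F\,dx\ge ch^d,\qquad \|F\|_2\le Ch^{d/2},\qquad \|\Delta^mF\|_2\le Ch^{d/2-2m},$$
where $m=\lceil s\rceil$. Hölder's inequality in the eigenbasis gives $\|F\|_{\mathcal H}\le Ch^{d/2-s}$.

Every rule on these nodes returns zero on $F$. Hence $\sqrt{B_n}\ge\int F\,d\mu/\|F\|_{\mathcal H}\ge ch^{s+d/2}$. ∎

### 6.2. Proof of Theorem 1

The upper bound is in (5). By (4) and Cauchy–Schwarz,
$$\sum_{t=m}^{2m-1}\rho_t\le\sqrt{mAE_m}.$$
Divide by $m$ and sum over $m\le n$. Each $t\le n$ appears for at least $t/2$ values of $m$, all of them at most $t$. Therefore
$$\sum_{t\le n}\rho_t\le2\sqrt A\sum_{m\le n}\sqrt{E_m/m}. \tag{9}$$

**(i)** Suppose the series converges. By (9), $\sum_t\rho_t<\infty$, so $\pi_t$ converges in total variation to a probability measure $\pi_\infty$ carried by the countable set of nodes. The kernel is bounded and $E_t\to0$, so $\|\pi_\infty-\mu\|=0$. Thus $\pi_\infty=\mu$, contradicting the absence of atoms.

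For the other two parts, (5) gives $-\log(1-\rho_t)\le\rho_t+C\rho_t^2$, and (4) gives $\sum_t\rho_t^2\le AE_1$. Hence
$$\sum_{t\le n}\rho_t\ge\log(1/a_{n+1})-C. \tag{10}$$

**(ii)** Lemma 2 and (5) give $ca_{n+1}^p\le E_{n+1}\le C/n$. By (10), $\sum_{t\le n}\rho_t\ge p^{-1}\log n-C$. Summation by parts, (4) and Cauchy–Schwarz now give
$$\sum_{t\le n}E_t\ge\sum_{t\le n}t(E_t-E_{t+1})\ge\frac1A\sum_{t\le n}t\rho_t^2\ge\frac{\big(\sum_{t\le n}\rho_t\big)^2}{A(1+\log n)}\ge\frac{\log n}{Ap^2}-C .$$

**(iii)** For the Gaussian kernel, Lemma 2 gives $E_{n+1}\ge c\exp(-Ca_{n+1}^{-2/d})$. By (5), $a_{n+1}^{-2/d}\ge c\log n$ for large $n$. Then (9) and (10) give
$$\sum_{m\le n}\sqrt{E_m/m}\ge c\log\log n-C .$$
If $E_m=o(m^{-1}(\log m)^{-2})$, the left side would be $o(\log\log n)$. ∎

**Away steps.** The proof of (i) works for any finitely supported probability measures $\pi_t$ with $E_t\to0$ and $E_t-E_{t+1}\ge c\|\pi_{t+1}-\pi_t\|_{\rm TV}^2$ for large $t$. An away step has the form $\pi_{t+1}=\pi_t+\rho(\pi_t-\delta_v)$, where $\rho\ge0$ does not exceed the line-search value. It lowers $E_t$ by at least $\rho^2\|\pi_t-\delta_v\|^2$, which is at least $\rho^2\sigma_-^2/4$ once $E_t\le\sigma_-^2/4$. So (i) also holds when such steps are allowed. If the decreasing sequence $E_t$ does not tend to zero, (i) is immediate.

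### 6.3. Proof of Theorem 2

Define unnormalized weights by $W_t=1/a_t$, $w_1=1$ and $w_{t+1}=\rho_tW_{t+1}$. Then $W_t=\sum_{i\le t}w_i$ and $\pi_t=W_t^{-1}\sum_{i\le t}w_i\delta_{x_i}$. Put
$$Q_t=\sum_{i\le t}w_i^2,\qquad q_t=Q_t/W_t^2 .$$
The accumulated error $e_t=W_tr_t$ satisfies
$$e_{t+1}=e_t+w_{t+1}(\delta_{x_{t+1}}-\mu). \tag{11}$$
Let $V_t=U_t-\min U_t\ge0$. Assumptions 5 and 6 give
$$V_t(x_{t+1})=0,\qquad \gamma_t=\int V_t\,d\mu,\qquad \int V_t\,dx\le C\gamma_t .$$

**Step 1: High frequencies.** Squaring (11) gives
$$\|e_{t+1}\|^2=\|e_t\|^2-2w_{t+1}W_t\gamma_t+w_{t+1}^2\sigma(x_{t+1})^2.$$
Summing over $t$, we get
$$2\sum_{t<n}w_{t+1}W_t\gamma_t\le\sigma_+^2Q_n. \tag{12}$$

For $\tau>0$, consider the nonnegative quadratic form
$$H_\tau(\eta)=\sum_j\Lambda_j(1-e^{-\tau\lambda_j})\hat\eta_j^2 .$$
By (7), Jensen's inequality and the triangle inequality, $H_\tau(\delta_x-\mu)\le C\tau^\nu$ for all $x$. Since $I-P_\tau$ annihilates constants, the associated bilinear form satisfies
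$$\begin{aligned}
H_\tau(r_t,\delta_{x_{t+1}}-\mu)&=\int(I-P_\tau)V_t\;d(\delta_{x_{t+1}}-\mu)\\
&=-P_\tau V_t(x_{t+1})+\int V_t\,(P_\tau f-f)\,dx\\
&\le C\tau^\nu\gamma_t .
\end{aligned}$$
The last line uses $P_\tau V_t\ge0$ and Assumption 5. Expanding $H_\tau$ along (11) and using (12) gives $H_\tau(e_n)\le C\tau^\nu Q_n$. Equivalently,
$$H_\tau(r_n)\le C_1\tau^\nu q_n\qquad\text{for all }\tau>0. \tag{13}$$

**Step 2: Low frequencies.** For $j\ge1$ we have $\int V_n\psi_j\,dx=\Lambda_j\hat r_{n,j}$. Cauchy–Schwarz with respect to the measure $V_n\,dx$, followed by (8), gives
$$E_n-H_\tau(r_n)=\sum_j\Lambda_j^{-1}e^{-\tau\lambda_j}\Big(\int V_n\psi_j\,dx\Big)^2\le C\gamma_n^2\,\tau^{-(\nu+d)}.$$
Choose $\tau$ with $C_1\tau^\nu q_n=E_n/2$. By (13), the left side is then at least $E_n/2$. With $\beta=d/(2\nu)$, this yields
$$\gamma_n\ge c\,E_n^{1+\beta}q_n^{-1/2-\beta}. \tag{14}$$

**Step 3: The first weight controls the error.** By (3) and (14),
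$$0<E_{t+1}\le E_t\big(1-c\rho_tE_t^\beta q_t^{-1/2-\beta}\big).$$
We use $(1-z)^{-\beta}\ge1+\beta z$ for $0\le z<1$, and $Q_t\le Q_n$. For $t<n$ these give
$$E_{t+1}^{-\beta}-E_t^{-\beta}\ge c\,Q_n^{-1/2-\beta}\rho_tW_t^{1+2\beta}.$$
Since $W_{t+1}=W_t/(1-\rho_t)$ and $1-\rho_t\ge c$, we also have
$$\rho_tW_t^{1+2\beta}\ge c\big(W_{t+1}^{1+2\beta}-W_t^{1+2\beta}\big).$$
Sum over $t<n$, and use $W_1=1\le Q_n$ and $E_1\le\sigma_+^2$. The result is $E_n^{-\beta}\ge c\,q_n^{-1/2-\beta}$. Since $1+1/(2\beta)=p/2$, this reads
$$E_n\le Cq_n^{p/2}. \tag{15}$$

Next set $Y_t=q_t+AE_t$. From $q_{t+1}=(1-\rho_t)^2q_t+\rho_t^2$ and (4),
$$Y_{t+1}\le(1-\rho_t)^2q_t+AE_t\le(1-\rho_t)^2Y_t+2A\rho_tE_t .$$
Let $\epsilon=1-2/p$, which lies in $(0,1)$ because $p>2$. By (15), $E_t/Y_t\le E_t/q_t\le CE_t^\epsilon$. Multiplying the last display by $W_{t+1}^2$ therefore gives
$$W_{t+1}^2Y_{t+1}\le W_t^2Y_t\,(1+C\rho_tE_t^\epsilon).$$

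By (3) and concavity, $E_{t+1}^\epsilon\le(1-\epsilon\theta\rho_t)E_t^\epsilon$. Hence $\sum_t\rho_tE_t^\epsilon\le E_1^\epsilon/(\epsilon\theta)$, and $W_t^2Y_t$ is bounded. Thus $q_n\le Ca_n^2$, and (15) becomes
$$E_n\le Ca_n^p. \tag{16}$$

**Step 4: New nodes avoid the first node.** Suppose $y=x_{t+1}$ is different from $x_1,\dots,x_t$. We claim that
$$\operatorname{dist}(y,x_1)\ge c\,a_t^{1/d}. \tag{17}$$

Write $r=r_t$ and define
$$F(u)=\int G_u(y,z)\,dr(z)=\sum_je^{-u\lambda_j}\hat r_j\psi_j(y).$$
By (2), $F$ is bounded near $u=0$, because $y$ is not an atom of $r$. Let $b=a_t^{2/d}\le1$. Then (16) says $\sqrt{E_t}\le Cb^{(\nu+d)/2}$, so Cauchy–Schwarz and (8) give
$$|F(u)|\le C(b/u)^{(\nu+d)/2}. \tag{18}$$

Fix $\alpha=(1+3\nu)/4$, so that $\nu<\alpha<(1+\nu)/2<\min\{1,s\}$. The integral
$$J=\int_0^\infty u^{s-\alpha-1}F(u)\,du$$
converges absolutely. At zero this follows from $s>\alpha$. At infinity it follows from (18), since $s-\alpha-(\nu+d)/2=\nu/2-\alpha<0$.

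*Upper bound on $J$.* Split $U_t=U^\circ+R$, where $U^\circ=\sum_j\lambda_j^{-s}\hat r_j\psi_j$. Since $y$ minimizes $U_t$,
$$(I-P_\tau)U^\circ(y)\le|(I-P_\tau)R(y)|\qquad\text{for all }\tau>0. \tag{19}$$
We integrate both sides against $\tau^{-1-\alpha}d\tau$.

For the right side, note that $\int_0^\infty(1-e^{-\tau\lambda})\tau^{-1-\alpha}d\tau=C\lambda^\alpha$. By Assumption 4, its integral is at most
$$C\sum_j\lambda_j^{\alpha-s-1/2}|\hat r_j\psi_j(y)|\le C\sqrt{E_t}\Big(\sum_j\lambda_j^{2\alpha-s-1}\psi_j(y)^2\Big)^{1/2}\le C\sqrt{E_t}.$$
Here (6) applies because $s+1-2\alpha>d/2$.

For the left side, termwise integration gives
$$\Gamma(s)(I-P_\tau)U^\circ(y)=\int_0^\infty m_\tau(u)F(u)\,du,\qquad m_\tau(u)=u^{s-1}-(u-\tau)^{s-1}\mathbf 1_{u>\tau}.$$
This is justified by $\sum_j\lambda_j^{-s}|\hat r_j\psi_j(y)|<\infty$, which follows from Cauchy–Schwarz and (6).

The function $m_\tau(1)\tau^{-1-\alpha}$ is absolutely integrable in $\tau$, because $0<\alpha<1$ and $s>0$. Call its integral $c_*$. By scaling, the $\tau$-integrals of $m_\tau(u)\tau^{-1-\alpha}$ and of its absolute value are $c_*u^{s-\alpha-1}$ and $Cu^{s-\alpha-1}$. Fubini's theorem shows that the left side of (19) integrates to $c_*J/\Gamma(s)$.

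The same computation with $e^{-u}$ in place of $F$ gives
$$c_*\Gamma(s-\alpha)=\Gamma(s)\int_0^\infty(1-e^{-\tau})\tau^{-1-\alpha}d\tau,$$
so $c_*>0$. Since $b\le1$ and $s-\alpha<(\nu+d)/2$, we conclude that
$$J\le C\sqrt{E_t}\le Cb^{s-\alpha}. \tag{20}$$

*Lower bound on $J$.* Let $\ell=\operatorname{dist}(y,x_1)$. If $\ell^2>b/2$, then (17) holds, so assume $\ell^2\le b/2$. All weights of $\pi_t$ are nonnegative, so
$$F(u)\ge a_tG_u(y,x_1)-\|f\|_\infty .$$
By (2), $G_u(y,x_1)\ge cu^{-d/2}$ for $u\in[\ell^2,2\ell^2]$. Using these bounds on $(0,b]$, and (18) on $[b,\infty)$, we get
$$J\ge c\,a_t\,\ell^{2(\nu-\alpha)}-Cb^{s-\alpha}.$$
Now $b^{s-\alpha}=a_tb^{\nu-\alpha}$. Comparison with (20) gives $\ell^{2(\nu-\alpha)}\le Cb^{\nu-\alpha}$. Since $\alpha>\nu$, this means $\ell^2\ge cb$, which proves (17).

The sequence $a_t$ is decreasing. Hence each of $x_1,\dots,x_n$ either equals $x_1$ or lies at distance at least $ca_n^{1/d}$ from it. After decreasing $c$ if necessary, there is a point at half this distance from $x_1$. Its distance to every node is at least $ca_n^{1/d}/2$, so
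$$h_n\ge c\,a_n^{1/d}. \tag{21}$$

**Step 5: The first weight decays slowly.** We show that
$$a_n^p\ge c/n. \tag{22}$$
This is clear if $W_n\le2$. Otherwise, let $m<n$ be the last index with $W_m\le W_n/2$. By (5), $W_m=(1-\rho_m)W_{m+1}\ge cW_n$, so $a_m\le Ca_n$. Also,
$$\sum_{t=m}^{n-1}\rho_t=\sum_{t=m}^{n-1}\frac{w_{t+1}}{W_{t+1}}\ge\frac{W_n-W_m}{W_n}\ge\frac12 .$$
Cauchy–Schwarz, (4) and (16) now give
$$\frac14\le n\sum_{t=m}^{n-1}\rho_t^2\le nAE_m\le Cn\,a_n^p,$$
which is (22).

**Step 6: Combining the bounds.** Recall that $pd=2s+d$. Applying (22), (21), Lemma 4 and (5) in turn, with successive constants $c_1,c_2,c_3>0$, gives
$$\frac{c_1}{n}\le c_2\,a_n^p\le c_3\,h_n^{2s+d}\le B_n\le E_n\le\frac Cn .$$
Every quantity in this chain is therefore of order $1/n$. ∎
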